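# DIVERGENCE AND LOSS OF RATE IN STATISTICAL IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image on $[0,1]^d$ is observed on dyadic lattices under bounded i.i.d. additive and multiplicative noise with power-law mass near the bounds. It is restored by the function of least energy $\int|D^mg|^2$ ($m\ge2$, $2m>d$) compatible with the noise bounds. We show that for a generic continuous image this estimate fails, with probability 1, to converge uniformly. For $d=1$ it is consistent on the class with modulus of continuity $\omega$ if and only if $\omega(h)\log^{m-1}(1/h)\to0$. For $d\ge2$ the critical power of the logarithm lies between $(m-1)/d$ and $m/d$. In the plane, the standard rate on the Hölder class $C^\alpha$, $0<\alpha\le m$, is attained up to logarithms if and only if $\alpha\ge m-1$. For $m=2$ the exact smaller exponent is found for every $\alpha<1$.

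## 1. INTRODUCTION

Dubonos, Gaifullin and Ushakov [1] restore an image by minimizing a stabilizing functional over the functions compatible with known noise bounds. They prove uniform convergence with probability 1 when the functional is finite at the true image. In their numerical section the class of images is taken to be all of $C(E)$. By Baire's theorem, no functional with compact sublevel sets is finite on that space. We ask how far consistency extends to images at which the functional is infinite.

We consider the classical stabilizers $\int|D^mg|^2$ [2]. Compactness requires $2m>d$, so in the plane $m\ge2$.

Related results suggest that excessive smoothing should be harmless. It preserves the order of Tikhonov regularization in Hilbert scales [3]. Sobolev interpolation at quasi-uniform nodes converges for functions of infinite energy [4–6]. Known failures of smoothest interpolants, such as [7, 8], concern exact fitting of noisy data. There the true function violates the constraints, whereas in [1] it always satisfies them.

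Nevertheless, the method diverges for a generic continuous image, however small the noise bounds are. Theorem 1 proves this and shows that a logarithmic condition on the modulus of continuity is necessary. The condition is also sufficient for $d=1$, and for cubic splines it is exactly the Dini–Lipschitz condition. Theorem 2 shows that on Hölder classes in the plane a power of the sample size is lost when $\alpha<m-1$, and is not lost when $m-1\le\alpha\le m$.

The cause is a lever effect. At a node where the noise is nearly extreme, one constraint almost touches the image. Several such nodes close together force a small oscillation of the image onto the estimate, which extrapolates it across the surrounding slack constraints. A similar overshoot at close nodes occurs in [7]. Here the nodes are equally spaced, and the irregular configuration is created by the noise.

## 2. NOTATION AND AUXILIARY RESULTS

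Let $E=[0,1]^d$. Let $n$ run over the powers of 2, and call the points of $E_n=E\cap n^{-1}\mathbb Z^d$ *nodes*. As in [1], we observe
$$Y(x)=(1+e(x))f(x)+k(x),\qquad x\in E_n .$$
The following assumptions hold throughout.

(a) All the variables $e(x),k(x)$, $x\in\bigcup E_n$, are independent.

(b) The $e(x)$ have a common law on $[-a_2,a_1]$ and the $k(x)$ have a common law on $[-b_2,b_1]$, where $0<a_i<1$, $b_i>0$.

(c) For $0<t\le1$, the probability of lying within $t$ of a given endpoint is of exact order $t^{\gamma_1}$ for $e(x)$ and $t^{\gamma_2}$ for $k(x)$, where $\gamma_1,\gamma_2>0$.

Put $\gamma=\gamma_1+\gamma_2$. Uniform laws give $\gamma=2$. An *image* is a function $f\in C(E)$ with $\min f>b_2/(1-a_2)$, so that $Y>0$. The images form an open subset of $C(E)$.

Let $q_1=(Y-b_1)/(1+a_1)$ and $q_2=(Y+b_2)/(1-a_2)$. A continuous function $g$ is *admissible* if $q_1\le g\le q_2$ on $E_n$. Define the margins
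$$\xi_+=f-q_1=\frac{(a_1-e)f+b_1-k}{1+a_1},\qquad \xi_-=q_2-f=\frac{(a_2+e)f+b_2+k}{1-a_2},$$
and put $\xi=\min(\xi_+,\xi_-)$. Admissibility means that $\sigma(g-f)\ge-\xi_\sigma$ on $E_n$ for both signs $\sigma$. Margins at different nodes are independent, and
$$ct^\gamma\le P(\xi_\sigma(x)\le t)\le Ct^\gamma\quad(0<t\le1),\qquad \xi_++\xi_-\ge(b_1+b_2)/2. \tag{1}$$

We write $\|\cdot\|$ and $\|\cdot\|_Q$ for the uniform norms on $E$ and $Q$, and $\|\cdot\|_{2,Q}$ for the $L_2$ norm. The polynomials of degree at most $j$ form the space $\mathcal P_j$. Positive constants $c,C$ do not depend on $n$. In Lemmas 1–5 they depend only on $m$ and $d$.

Fix an integer $m\ge2$ with $2m>d$. The estimate $F=F_n$ is any minimizer of
$$T[g]=\int_E|D^mg|^2dx$$
over admissible $g\in W_2^m(E)$, where $D^mg$ is the full array of derivatives of order $m$. For $n\ge m$, admissible functions with bounded $T$ are bounded in $W_2^m$, so a minimizer exists. All statements below hold for every choice of minimizers.

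Varying $F$ first off the nodes and then at a single node, we obtain numbers $\mu_x$ such that
$$\int_ED^mF\cdot D^m\varphi=\sum_{x\in E_n}\mu_x\varphi(x),\qquad\varphi\in W_2^m(E), \tag{2}$$
$$\sigma\mu_x>0\ \Longrightarrow\ \sigma(F-f)(x)=-\xi_\sigma(x). \tag{3}$$
In particular, $(-\Delta)^mF=\sum\mu_x\delta_x$ inside $E$, and
$$\mu_x(F-g)(x)\le0\quad\text{for every admissible }g. \tag{4}$$

By Markov's inequality there is an integer $M_0$ with the following property. If a cube $Q$ is cut into $M_0^d$ equal subcubes, every $p\in\mathcal P_{m-1}$ has oscillation at most $\|p\|_Q/2$ on each of them. Call $Q$ *$H$-pinned* if each subcube contains a node with $\xi_+\le H$ and a node with $\xi_-\le H$.

For integer $1/\ell$, let $\mathcal Q_\ell$ be the partition of $E$ into cubes of side $\ell$. If $n\ell\ge M_0$ and $H\le1$, then by (1)
$$P(\text{some }Q\in\mathcal Q_\ell\text{ is not }H\text{-pinned})\le2n^d\exp(-c(n\ell)^dH^\gamma). \tag{5}$$

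**Lemma 1.** If $Q$ is $H$-pinned, $g$ is admissible and $p\in\mathcal P_{m-1}$, then
$$\|g-f\|_Q\le2H+3\|g-f-p\|_Q .$$

PROOF. Put $\delta=\|g-f-p\|_Q$. For some sign $\sigma$ we have $\sigma p\le-\|p\|_Q/2$ on a whole subcube. At a node of that subcube with $\xi_\sigma\le H$,
$$-H\le\sigma(g-f)\le\delta-\|p\|_Q/2 .$$
Thus $\|p\|_Q\le2H+2\delta$. ∎

The next lemma uses exponential localization of the energy, which is familiar for interpolating splines [5].

**Lemma 2.** If all cubes of $\mathcal Q_\ell$ are $H$-pinned and $g\in W_2^m(E)$ is admissible, then
$$\|F-f\|\le C\Big(H+\|g-f\|+\ell^{m-d/2}\max_{Q\in\mathcal Q_\ell}\|D^mg\|_{2,Q}\Big).$$

PROOF. Rescale so that $\ell=1$. Denote the bracket by $R$ and put $w=F-g$. By the Sobolev and Poincaré inequalities, $w$ is uniformly within $C\|D^mw\|_{2,Q}$ of $\mathcal P_{m-1}$ on $Q$. Lemma 1 and the inequality for intermediate derivatives give
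$$\|w\|_Q+\sum_{j<m}\|D^jw\|_{2,Q}\le C(R+\|D^mw\|_{2,Q}). \tag{6}$$

Fix a point $x_0$ and let $\varphi(x)=\exp(-\varepsilon\sqrt{1+|x-x_0|^2})$, $0<\varepsilon\le1$. This weight varies by a bounded factor on each cube, and $|D^j\varphi|\le C\varepsilon\varphi$ for $1\le j\le m$. By (2) and (4),
$$\int(D^mw+D^mg)\cdot D^m(\varphi w)\le0 .$$
Put $X=\int\varphi|D^mw|^2$ and $\Phi=\int\varphi$. Leibniz' rule, Cauchy's inequality and (6) yield
$$X\le CR\sqrt{X\Phi}+C\varepsilon(X+R^2\Phi).$$
For a small fixed $\varepsilon$ this gives $X\le CR^2$. Now apply (6) to the cube containing $x_0$. ∎

In one dimension a derivative can be gained. We use two published results in the form given in [9, Theorems 5.1, 5.2]. Let $N_i$ be the usual B-splines of order $m$ (degree $m-1$), and let $M_i$ be the same splines normalized to unit integral.

*Shadrin's theorem.* For the full B-spline basis of any knot sequence with $m$-fold end knots, the inverse of the matrix $(\int M_iN_j)$ has $\ell_\infty$ norm at most $C_m$.

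*Demko's theorem.* The entries of the inverse of a band matrix decay exponentially away from the diagonal. The constants depend only on the bandwidth and on bounds for the $\ell_\infty$ norms of the matrix and its inverse.

The first step of the following proof is a version of Volkov's estimate [10] for natural splines. The second adapts the description of weighted least squares solutions in [11].

**Lemma 3.** If $d=1$ and $g\in W_2^m(E)$ is admissible, then the oscillation of $F^{(m-1)}$ on $E$ is at most $C\|g^{(m-1)}\|$.

PROOF. *Step 1.* For $S=\{x_1<\dots<x_r\}\subset E_n$, $r\ge m$, let $s_S$ be the interpolant of $g$ on $S$ with least $T$. We show that
$$\|s_S^{(m-1)}\|\le C\|g^{(m-1)}\|. \tag{7}$$
For $r=m$ this follows from Rolle's theorem. Let $r>m$, and let $N_i$, $1\le i\le r-m$, have knots $x_i,\dots,x_{i+m}$. The $m$th divided differences of $g$ on $S$ are $\int M_ig^{(m)}/m!$. Hence $s_S^{(m)}=\Pi g^{(m)}$, where $\Pi$ is the orthogonal projector onto the span of these $N_i$.

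Let $\Gamma=(\int M_iN_j)_{i,j\le r-m}$. Adjoin $m$-fold knots at $\pm R$. The new splines $M_i$ tend uniformly to zero as $R\to\infty$. Applying Shadrin's theorem to vectors supported on the old indices, we get $\|\Gamma^{-1}\|_{\ell_\infty}\le C$. The matrix $\Gamma$ is banded with $\ell_\infty$ norm at most 1, so Demko's theorem gives $\|\Gamma^{-1}\|_{\ell_1}\le C$.

Fix $x\in E$. By Rolle's theorem, $(s_S-g)^{(m-1)}$ has a zero $y$ in the convex hull of the $m$ points of $S$ nearest to $x$. Let $I$ be the interval between $x$ and $y$. Then
$$|(s_S-g)^{(m-1)}(x)|=\Big|\int_I(\Pi g^{(m)}-g^{(m)})\Big|\le\Big|\int g^{(m)}\,\Pi1_I\Big|+2\|g^{(m-1)}\| .$$
Write $\Pi1_I=\sum c_jN_j$. The vector $\Gamma c=(\int_IM_i)$ has at most $2m$ nonzero entries, each at most 1. Thus $\sum|c_j|\le C$. Since $\int|N_j'|\le2$, integration by parts gives $|\int g^{(m)}N_j|\le2\|g^{(m-1)}\|$. This proves (7).

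*Step 2.* If $\mu=0$, then $F\in\mathcal P_{m-1}$ and the assertion is trivial. Otherwise $\mu$ has more than $m$ nonzero entries, since it annihilates $\mathcal P_{m-1}$. We show that $F$ is then a convex combination of the $s_S$.

Let $K$ be the matrix of the quadratic form $v\mapsto\min\{T[u]:u|_{E_n}=v\}$. It is positive semidefinite with kernel $\mathcal P_{m-1}|_{E_n}$. For $v=F|_{E_n}$ we have $Kv=\mu$. By (4) there are $t_x\in[0,1]$ such that
$$(1-t_x)(Kv)_x+t_xv_x=t_xg(x),\qquad x\in E_n, \tag{8}$$
and $t_x>0$ whenever $\mu_x\ne0$.

Regard (8) as a linear system for $v$. When $t$ is the indicator of a set $S$, the system is solved by a least-energy interpolant of $g$ on $S$. Its determinant is then the principal minor $\det K_{S^c}$, which is positive for $|S|\ge m$ and zero otherwise. The determinants in Cramer's rule are affine in each $t_x$. Therefore
$$\Big(\sum_{|S|\ge m}\lambda_S\Big)v=\sum_{|S|\ge m}\lambda_S\,s_S|_{E_n},\qquad\lambda_S=\det K_{S^c}\prod_{x\in S}t_x\prod_{x\notin S}(1-t_x)\ge0 .$$
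The weight of $S=\{x:t_x>0\}$ is positive. Both $F$ and the $s_S$ are the least-energy interpolants of their own values on $E_n$, so the identity extends linearly to all of $E$. Now use (7). ∎

The last two lemmas describe the lever. In both, $Q=[-1,1]^d$ and $\tau>0$ is sufficiently small. We fix a smooth $\chi$, $0\le\chi\le1$, supported inside $Q$ and equal to 1 on $Q'=[-1/2,1/2]^d$.

**Lemma 4.** Let the *wall* $\Sigma$ consist of the points of $Q\cap\tau\mathbb Z^d$ with $x_1=i\tau$, $0\le i<m$. At these points put $\sigma(x)=(-1)^i$. Suppose that $v\in W_2^m(Q)$, that $(-\Delta)^mv=\sum_{x\in\Sigma}\mu_x\delta_x$ inside $Q$, and that
$$\sigma(x)v(x)\ge1/2,\qquad\mu_x(v(x)-2\sigma(x))\le0\qquad(x\in\Sigma).$$
Then $\|v\|_Q\ge c_1\tau^{1-m}$.

PROOF. Put $\Theta=\tau^{1-m}$. We may assume $\|v\|_Q\le\Theta$. Let $p(x_1)$ be the polynomial of degree $m-1$ equal to $2\sigma$ on $\Sigma$, and put $w=v-p$. Then $\|w\|_Q\le C\Theta$ and
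$$\int D^mw\cdot D^m(\chi^{2m}w)\le0 .$$
For $X_j=\|\chi^jD^jw\|_{2,Q}$ this gives $X_m\le C\sum_{j<m}X_j$. Integration by parts gives $X_j^2\le CX_{j-1}(X_j+X_{j+1})$ for $1\le j<m$. By induction, $X_j\le\varepsilon X_{j+1}+C_\varepsilon X_0$ for every $\varepsilon>0$. Hence $X_m\le CX_0$, and
$$\|D^mv\|_{2,Q'}\le C\Theta. \tag{9}$$

Take $y\in\Sigma\cap[-1/4,1/4]^d$ with $y_1=0$. The $(m-1)$th difference of $v$ at $y$, with step $\tau$ in the first coordinate, has modulus at least 1. This difference annihilates $\mathcal P_{m-2}$. The Sobolev and Poincaré inequalities therefore give
$$1\le C\tau^{2m-2-d}\int_{y+[0,m\tau]^d}\big(|D^{m-1}v|^2+\tau^2|D^mv|^2\big).$$
There are at least $c\tau^{1-d}$ such cubes. They have bounded overlap and lie in a slab of $Q'$ of width $m\tau$. Summing and using (9), we obtain
$$\Theta^2\le C\sup_s\int_{Q'\cap\{x_1=s\}}|D^{m-1}v|^2+C\tau\Theta^2 .$$
For $d=1$ the integral means a point value. By the trace inequality, the supremum is at most $\varepsilon\|D^mv\|_{2,Q'}^2+C_\varepsilon\|v\|_Q^2$. For small $\varepsilon$ and $\tau$, (9) now gives $\Theta\le C\|v\|_Q$. ∎

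In the plane, a bounded number of points can replace the wall at the cost of a logarithm. Let $d=2$ and
$$J=\dim\mathcal P_{m-2}+1=m(m-1)/2+1 .$$
Fix distinct $z_1,\dots,z_J\in(0,1)^2$, any $J-1$ of which are unisolvent for $\mathcal P_{m-2}$. Generic points have this property. There is then a relation
$$\sum\nu_ip(z_i)=0\quad(p\in\mathcal P_{m-2}),\qquad\sum|\nu_i|=1, \tag{10}$$
with all $\nu_i\ne0$. Put $\sigma_i=\operatorname{sign}\nu_i$. Fix disjoint closed squares $B_i\subset(0,1)^2$ around these points, so small that unisolvence and the signs $\sigma_i$ persist for all choices $z_i\in B_i$.

**Lemma 5.** Let $d=2$ and $y_i\in\tau B_i$. Suppose that $v\in W_2^m(Q)$, that $(-\Delta)^mv=\mu=\sum\mu_i\delta_{y_i}$ inside $Q$, and that $\sigma_iv(y_i)\ge1/2$ for all $i$. Then
$$\|v\|_Q\ge c\,\tau^{1-m}/\log(1/\tau).$$

PROOF. Put $V=\|v\|_Q$. For $p\in\mathcal P_{m-1}$,
$$|\mu(p)|=\Big|\int v\,\Delta^m(\chi p)\Big|\le CV\|p\|_Q .$$
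For each $i$ there is $p\in\mathcal P_{m-1}$ with $p(y_j)=\delta_{ij}$ and $\|p\|_Q\le C\tau^{1-m}$. To obtain it, omit one point other than $y_i$, interpolate from $\mathcal P_{m-2}$, and multiply by an affine function equal to 0 at the omitted point and 1 at $y_i$. Thus $|\mu_i|\le CV\tau^{1-m}$. Expanding a smooth $\varphi$ to degree $m-2$ at the origin, we get
$$|\mu(\varphi)|\le CV\max_{j\le m-1}\|D^j\varphi\|_Q. \tag{11}$$

Let $G(x)=\kappa_m|x|^{2m-2}\log|x|$ be the fundamental solution of $(-\Delta)^m$. Put
$$G_\tau(x)=\kappa_m|x|^{2m-2}\big(\log\tau+l(|x|/\tau)\big),$$
where $l$ is smooth, vanishes on $[0,1/2]$ and equals $\log$ on $[1,\infty)$. Then $|G-G_\tau|\le C\tau^{2m-2}$, and so
$$|(G-G_\tau)*\mu|\le CV\tau^{m-1}.$$
The derivatives of $G_\tau$ up to order $2m-2$ are $O(\log(1/\tau))$ on $[-2,2]^2$. By (11), the derivatives of $G_\tau*\mu$ up to order $m-1$ are $O(V\log(1/\tau))$ on $Q$.

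The function $v-G*\mu$ is polyharmonic inside $Q$ and is $O(V\log(1/\tau))$. By interior estimates, its derivatives of order $m-1$ obey the same bound on $Q'$. Consequently, on $[0,\tau]^2$ the function $v$ is within $CV\tau^{m-1}\log(1/\tau)$ of $\mathcal P_{m-2}$. Relation (10) for the points $y_i/\tau$ gives
$$1/2\le\sum\nu_iv(y_i)\le CV\tau^{m-1}\log(1/\tau).\qquad∎$$

## 3. LIMITS OF STRONG CONSISTENCY

Let $\omega$ be a modulus of continuity, that is, a nonnegative, nondecreasing, subadditive function with $\omega(0+)=0$. Let $\operatorname{Lip}\omega$ be the class of images satisfying $|f(x)-f(y)|\le C_f\,\omega(|x-y|)$. We say that the method *diverges at $f$* if $\limsup\|F_n-f\|>0$ with probability 1.

For $n=2^j$ let $U_n$ be the strip $\{x\in E:1/(j+1)\le x_1\le1/j\}$. Fix a smooth $\zeta\ge0$, supported in $(-1,1)^d$, whose integer translates sum to 1.

THEOREM 1. *Assume (a)–(c), $m\ge2$ and $2m>d$.*

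*(i) The method diverges at every image in a dense $G_\delta$ subset of the set of images.*

*(ii) If $\limsup_{h\to0}\omega(h)(\log1/h)^{(m-1)/d}>0$, it diverges at some $f\in\operatorname{Lip}\omega$.*

*(iii) Suppose that $\omega(h)(\log1/h)^{m/d}\to0$, or that $d=1$ and $\omega(h)(\log1/h)^{m-1}\to0$. Then $\|F_n-f\|\to0$ with probability 1 for every $f\in\operatorname{Lip}\omega$.*

PROOF. Put $L=\lfloor(\log n)^{1/d}/8\rfloor$. A *block* is a closed cube $Q\subset E$ of side $2L/n$ centred at a node $z$. Call $f$ *$(n,\eta)$-rough* if there are at least $n^{1/2}$ disjoint blocks on each of which
$$|f(x)-f_Q-\eta\cos\pi n(x_1-z_1)|<\eta/4$$
for some constant $f_Q$.

We first prove that the method diverges at $f$ if, for infinitely many $n$, the image $f$ is $(n,\eta_n)$-rough with
$$\eta_n\to0,\qquad\eta_nL^{m-1}\ge\delta>0. \tag{12}$$

By (1), we can fix $H_0>0$ such that $P(\xi(x)\le H_0)\le1/2$ at every node and the two margins are never both at most $H_0$. Take a large $n$ as in (12), write $\eta=\eta_n$, and consider one of the blocks. The map $x\mapsto n(x-z)/L$ identifies it with the cube of Lemma 4, with $\tau=1/L$. Call the block a *trap* if
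$$\xi_{\sigma(x)}(x)\le\eta/4\ \text{ on its wall},\qquad\xi(x)>H_0\ \text{ at its other nodes}.$$
Since $\log(1/\eta)=O(\log L)$, for large $n$ this event has probability at least
$$(c\eta^\gamma)^{m(2L+1)^{d-1}}\,2^{-(2L+1)^d}\ge n^{-1/4}.$$
Disjoint blocks are independent, so the probability of having no trap is at most $\exp(-n^{1/4})$. By the Borel–Cantelli lemma, with probability 1 there is a trap for all large $n$ under consideration.

Suppose that $Q$ is a trap and $\|F-f\|\le H_0$. By (3), $\mu_x=0$ at the nodes of $Q$ off the wall, and $\sigma(x)\mu_x\ge0$ on the wall. Put $v=(F-f_Q)/\eta$. On the wall, admissibility gives $\sigma v\ge1/2$, while (3) gives $\sigma v\le5/4$ wherever $\mu_x\ne0$. Lemma 4 applies after rescaling. For large $n$ it gives
$$\|F-f\|\ge c_1\eta L^{m-1}-2\eta\ge c_1\delta/2 .$$
Thus a trap always forces $\|F-f\|\ge\min(H_0,c_1\delta/2)$, and divergence follows.

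(i) Take $\eta_n=L^{1-m}$. The set of $(n,\eta_n)$-rough images is open. If $g$ is a Lipschitz image, then $g+\eta_n\cos\pi nx_1$ belongs to this set for large $n$, because $L/n=o(\eta_n)$. Hence the union of these sets over $n\ge n_0$ is open and dense for every $n_0$. The intersection over $n_0$ is the required set.

(ii) Let $\psi_n(x_1)$ be the continuous function equal to 1 on the middle third of $U_n$, equal to 0 off $U_n$, and linear in between. With a large constant $f_0$, put
$$f(x)=f_0+\sum_{n\ge2}\omega(1/n)\,\psi_n(x_1)\cos\pi nx_1 ,$$
where $n$ runs over powers of 2. The modulus of continuity of the term with index $n$ is at most $C\min(1,nh)\,\omega(1/n)\le C\omega(h)$. At each point at most one term is nonzero, so $f\in\operatorname{Lip}\omega$.

For large $n$, the middle third of $U_n$ contains $n^{1/2}$ disjoint blocks with $nz_1$ even. Thus $f$ is $(n,\omega(1/n))$-rough. By hypothesis, (12) holds along a subsequence.

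(iii) The function $g(x)=\sum_{z\in E_n}f(z)\zeta(n(x-z))$ equals $f$ on $E_n$, so it is admissible. Moreover,
$$\|g-f\|\le C\omega(1/n),\qquad\|D^jg\|\le Cn^j\omega(1/n)\quad(1\le j\le m).$$
Fix $H\in(0,1)$ and take $n\ell\sim A(\log n)^{1/d}$, with $A=A(H)$ large. By (5), with probability 1 all cubes of $\mathcal Q_\ell$ are $H$-pinned for large $n$. Lemma 2 gives
$$\|F-f\|\le C\big(H+(n\ell)^m\omega(1/n)\big).$$
For $d=1$, Lemma 3 and Taylor's formula show that on each cube $F$ is within $C(n\ell)^{m-1}\omega(1/n)$ of $\mathcal P_{m-1}$. Lemma 1 then gives
$$\|F-f\|\le C\big(H+\omega(\ell)+(n\ell)^{m-1}\omega(1/n)\big).$$
Under either hypothesis, $\limsup\|F_n-f\|\le CH$ with $C$ independent of $H$. Let $H\to0$ along a sequence. ∎

## 4. RATE OF CONVERGENCE IN THE PLANE

Now let $d=2$ and $0<\alpha\le m$. Let $C^\alpha$ be the Hölder class; for integer $\alpha$, the derivatives of order $\alpha-1$ are required to be Lipschitz. Put
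$$\rho_*=\frac{2\alpha}{2+\alpha\gamma}.$$
We call $n^{-\rho_*}$ the *standard rate*. It is familiar from regression with errors of endpoint exponent $\gamma$ [12, 13]. The method of [1] attains it, up to a logarithm, when the $C^\alpha$ norm itself is the stabilizer. Indeed, Lemma 1 then bounds the error by $2H+C\ell^\alpha$, and one takes $H=\ell^\alpha$ in (5).

For $u\in C^\beta$, $\beta\le m$, let $u_s$ denote the following smoothing at scale $s\le1$. Extend $u$ to the plane with comparable norm, and convolve it with a smooth compactly supported kernel of width $s$ that reproduces $\mathcal P_m$. For $\|u\|_{C^\beta}\le1$, Taylor's formula gives
$$\begin{gathered}\|u_s-u\|\le Cs^\beta,\qquad\|D^ju_s\|\le Cs^{\beta-j}\quad(\beta\le j\le m),\\ \|D^j(u_s-u_{2s})\|\le Cs^{\beta-j}\quad(0\le j\le m).\end{gathered} \tag{13}$$

**Lemma 6.** Let $m-1\le\beta\le m$. Let $\Lambda=\Lambda_n$ be nonrandom, with $1\le\Lambda\le n^{\beta-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Put
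$$H=(\Lambda n^{-\beta})^{2/(2+\beta\gamma)}.$$
Suppose that with probability 1, for all large $n$, there is an admissible $u$ with $\|u\|_{C^\beta}\le C\Lambda$ and $\|u-f\|\le CH$. Then with probability 1, $\|F_n-f\|\le H(\log n)^C$ for all large $n$.

PROOF. Take $\ell\sim(H/\Lambda)^{1/\beta}\log n$ with $1/\ell$ an integer. Then $\ell\to0$, $n\ell\to\infty$ and $(n\ell)^2H^\gamma\sim\log^2n$. By (5), all squares of $\mathcal Q_\ell$ are eventually $H$-pinned.

Let $Z$ be the set of nodes with $\xi\le C_1\Lambda\ell^\beta$, where $C_1$ is chosen below. The number of points of $Z$ within distance $2\ell$ of a given square is a sum of independent indicators with mean $O((\log n)^{2+\beta\gamma})$. By Chernoff's bound, with probability 1 it is eventually at most $N=C(\log n)^{2+\beta\gamma}$ for all squares.

Choose smooth functions $\chi_s$ with $0\le\chi_s\le1$ and $|D^j\chi_s|\le Cs^{-j}$, equal to 1 on $Z$ and to 0 at distance greater than $s$ from $Z$. Put $s_i=2^{-i}\ell$ and choose $r$ with $1/n\le s_r<2/n$. Define
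$$g=u_\ell+\sum_{i=1}^r\chi_{s_i}(u_{s_i}-u_{s_{i-1}})+\sum_{z\in Z}(u-u_{s_r})(z)\,\zeta(n(\cdot-z)).$$
Then $g=u$ on $Z$. By (13), $\|g-f\|\le C\Lambda\ell^\beta$ with a constant independent of $Z$. Take this constant as $C_1$. Then $g$ is admissible.

By (13), a term of scale $s$ contributes to $\|D^mg\|_{2,Q}$ at most
$$C\Lambda s^{\beta-m}(Ns^2)^{1/2}\le C\Lambda N^{1/2}\ell^{\beta-m+1}.$$
Here we used $\beta\ge m-1$. The bound also covers $u_\ell$, with $s=\ell$, and the entire last sum, with $s=1/n$. There are $O(\log n)$ scales. Lemma 2 gives $\|F-f\|\le C\Lambda\ell^\beta N^{1/2}\log n$, and $\Lambda\ell^\beta\sim H\log^\beta n$. ∎

For $\alpha<m-1$, with $J=m(m-1)/2+1$ as before, define
$$\theta=\min\Big\{1,\ \frac{2}{2+\alpha\gamma-2/J}\Big\},\qquad\rho_m=\frac{2\,\big(m-1-\theta(m-1-\alpha)\big)}{2+\gamma(m-1)} .$$
Replacing $\theta$ by $2/(2+\alpha\gamma)$ in the second formula gives $\rho_*$. Since $2/(2+\alpha\gamma)<\theta\le1$, we have
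$$0<\rho_m<\rho_* .$$

THEOREM 2. *Assume (a)–(c), $d=2$ and $m\ge2$. Each of the following bounds holds with probability 1 for all large $n$.*

*(i) If $m-1\le\alpha\le m$, then $\|F_n-f\|\le n^{-\rho_*}(\log n)^C$ for every image $f\in C^\alpha$.*

*(ii) If $0<\alpha<m-1$, then $\|F_n-f\|\ge n^{-\rho_m}(\log n)^{-C}$ for some fixed image $f\in C^\alpha$.*

*(iii) If $0<\alpha<m-1$, and either $m=2$ or $\alpha\gamma\le2/J$, then $\|F_n-f\|\le n^{-\rho_m}(\log n)^C$ for every image $f\in C^\alpha$.*

*In (i) and (iii) the exceptional null set may depend on $f$.*

PROOF. (i) Apply Lemma 6 with $u=f$, $\beta=\alpha$ and $\Lambda=1$.

(ii) Put $t=t_n=n^{-\theta}\log^2n$ and $\eta=t^\alpha$. The *cells of order $n$* are the squares $a+[0,t]^2$, $a\in t\mathbb Z^2$, contained in $U_n$. Choose $\psi\in C_0^\infty((0,1)^2)$ with $|\psi|\le1$ and $\psi=\sigma_i$ on $B_i$. With a large constant $f_0$, define
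$$f(x)=f_0+t^\alpha\psi((x-a)/t)$$
on each cell of each sufficiently large order $n$, and $f=f_0$ elsewhere. The bumps have disjoint supports and uniformly bounded $C^\alpha$ norms, so $f\in C^\alpha$.

Define
$$\lambda=(nt)^2\eta^\gamma,\qquad\tau=\lambda^{1/(2+\gamma(m-1))},\qquad\ell=t/\tau,\qquad H=\eta\tau^{1-m}.$$
Direct substitution gives
$$(n\ell)^2H^\gamma=1,\qquad H=\big(t^{\alpha-m+1}n^{1-m}\big)^{2/(2+\gamma(m-1))},\qquad\ell^{m-1}=Ht^{m-1-\alpha}.$$
Thus $H$ equals $n^{-\rho_m}$ times a power of $\log n$. The numbers $\lambda,\tau,H,\ell$ all tend to zero at polynomial rates, and $nt\to\infty$.

Place at least $c\ell^{-2}\log^{-2}n$ disjoint squares of side $4\ell$ in $U_n$. In one of them, choose a cell $a+[0,t]^2$ lying in the concentric square of side $2\ell$, and choose nodes $x_i\in a+tB_i$, $1\le i\le J$. There are at least $c\tau^{-2}(nt)^{2J}$ choices. For each choice consider the event
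$$\xi_{\sigma_i}(x_i)\le\eta/2\ \ (1\le i\le J),\qquad\xi>H\ \text{ at all other nodes of the square of side }4\ell. \tag{14}$$
Its probability is at least
$$c\eta^{\gamma J}(1-CH^\gamma)^{C(n\ell)^2}\ge c\eta^{\gamma J}.$$
Since $\eta\le H$, different choices give disjoint events. Hence one of them occurs in a given square with probability at least $c\tau^{-2}\lambda^J$.

Different squares are independent. By the definition of $\theta$, and since $J(2+\alpha\gamma)-2\ge2$,
$$t^{-2}\lambda^J=n^{2J}t^{J(2+\alpha\gamma)-2}\ge\log^4n .$$
The probability that (14) occurs nowhere is therefore at most $\exp(-c\log^2n)$. With probability 1, it occurs somewhere for all large $n$.

Suppose that (14) holds and $\|F-f\|\le H$. By (3), $\mu$ vanishes at all nodes of the square other than the $x_i$. Lemma 5 applies to $v(y)=(F(a+\ell y)-f_0)/\eta$. Since $|f-f_0|\le\eta$ on the square,
$$\|F-f\|\ge cH/\log(1/\tau)-\eta\ge cH/\log n .$$
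If $\|F-f\|>H$, the same conclusion is immediate.

(iii) We use Lemma 6 with $\beta=m-1$. First let $\alpha\gamma\le2/J$, so that $\theta=1$. Take
$$u=f_{1/n}+\sum_{z\in E_n}(f-f_{1/n})(z)\,\zeta(n(\cdot-z)),\qquad\Lambda=n^{m-1-\alpha}.$$
Then $u=f$ on $E_n$ and $H=n^{-\rho_m}$. By (13), $\|u\|_{C^{m-1}}\le C\Lambda$ and $\|u-f\|\le Cn^{-\alpha}\le CH$, as required.

It remains to treat $m=2$ and $\alpha\gamma>1$, where $\theta=2/(1+\alpha\gamma)$. Let $K\ge1$ be a Hölder constant of $f$. Put $t=n^{-\theta}/\log n$ and $\Lambda=Kt^{\alpha-1}$. If nodes $x,y$ satisfy
$$q_1(x)-q_2(y)>\Lambda|x-y|,$$
then $0<|x-y|<t$, and both $\xi_+(x)$ and $\xi_-(y)$ are at most $Kt^\alpha$. The probability that such a pair exists is at most
$$Cn^2(nt)^2t^{2\alpha\gamma}=C(\log n)^{-2-2\alpha\gamma}.$$
This is summable over powers of 2, so with probability 1 there is eventually no such pair. In that case the $\Lambda$-Lipschitz functions
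$$u_-(x)=\max_{y\in E_n}\big(q_1(y)-\Lambda|x-y|\big),\qquad u_+(x)=\min_{y\in E_n}\big(q_2(y)+\Lambda|x-y|\big)$$
satisfy $u_-\le u_+$. The function $u=\max(u_-,\min(f_t,u_+))$ is then admissible and $C\Lambda$-Lipschitz.

Since $Ks^\alpha-\Lambda s\le Kt^\alpha$ for all $s\ge0$, we have $u_-\le f+Kt^\alpha$ and $u_+\ge f-Kt^\alpha$. Hence $\|u-f\|\le Ct^\alpha$. Finally, $n^2t^{2+\alpha\gamma}\le1$ implies $t^\alpha\le H=(\Lambda/n)^{2/(2+\gamma)}$. Lemma 6 applies, and $H\le n^{-\rho_2}(\log n)^C$. ∎

## 5. CHOICE OF THE STABILIZING FUNCTIONAL

By Theorem 2, a stabilizer of order $m\ge\max(2,\alpha)$ attains the standard exponent on planar $C^\alpha$ images exactly when $m\le\alpha+1$. For $\alpha<1$, none of the stabilizing functionals $\int|D^mg|^2$ attains it.

For example, take the thin-plate functional ($m=2$) with both noise components uniform. On an $n\times n$ lattice, the worst-case error is $n^{-\rho_2}$ up to logarithms, with the following exponents.

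| Smoothness | Exact exponent $\rho_2$ | Standard exponent $\rho_*$ |
|---|---|---|
| $0<\alpha\le1/2$ | $\alpha/2$ | $\alpha/(1+\alpha)$ |
| $1/2\le\alpha<1$ | $(4\alpha-1)/(4\alpha+2)$ | $\alpha/(1+\alpha)$ |

The divergence in Theorem 1 is caused by the noise. Without noise all margins vanish, and Lemma 2 with $H=0$ and $\ell$ of order $1/n$ gives convergence for every continuous image.

Two questions are not settled here. For $d\ge2$, Theorem 1 leaves the critical power of the logarithm between $(m-1)/d$ and $m/d$. For $m\ge3$, $\alpha<m-1$ and $\alpha\gamma>2/J$, Theorem 2 proves a polynomial loss but does not determine its exact exponent.
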